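# THE PERFECTLY MATCHABLE SUBGRAPH POLYTOPE OF AN ARBITRARY GRAPH HAS EXTENSION COMPLEXITY AT MOST $2^{n^{o(1)}}$

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Optimization models on graphs sometimes require the chosen nodes to induce a subgraph with a perfect matching. For bipartite graphs, Balas and Pulleyblank obtained the convex hull of such node sets by projecting a small linear system. For arbitrary graphs the same route leads through the matching polytope, whose extended formulations can require exponentially many inequalities. We show that the projection avoids this obstacle. For every graph on $n$ nodes, the perfectly matchable subgraph polytope is exactly the projection of a polyhedron with at most $2^{2^{O(\sqrt{\log n\log\log n})}}=2^{n^{o(1)}}$ inequalities. We first factor the slack in Tutte's condition up to a small error, by uncrossing independent copies of a pseudo-distribution, and then remove the error. The proof shows that the formulation exists, but gives no efficient algorithm for writing it down.

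## 1. Introduction

Call a node set of a graph $G=(V,E)$ *matchable* if the subgraph it induces has a perfect matching. The *perfectly matchable subgraph polytope* (PMS polytope) $P(G)$ is the convex hull of the incidence vectors of the matchable sets. Its *extension complexity* $\operatorname{xc}P(G)$ is the least number of inequalities in a linear system whose solution set projects onto $P(G)$.

For bipartite $G$, Balas and Pulleyblank [1] described $P(G)$ by Hall-type inequalities. They showed that exponentially many of these can be essential, and that $P(G)$ is nevertheless the projection of a system of size $O(|V|+|E|)$. They later extended the inequality description to all graphs [2], and Cunningham and Green-Krótki [5] gave a combinatorial separation algorithm.

The small extended formulation does not carry over in the same way. One can project the matching polytope, but the general upper bounds for that polytope [6, 17] are necessarily exponential, by Rothvoss's theorem [15]. We know of no published subexponential bound for $P(G)$ that holds for all graphs. Efficient optimization gives a small representation by the difference of two linear programs [10], but not by one: even explicit matroid polytopes can have nearly exponential extension complexity [14].

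**Theorem 1.1.** *There is an absolute constant $c$ such that every graph $G$ on $n\ge4$ nodes satisfies*
$$\log \operatorname{xc}P(G)\le 2^{c\sqrt{\log n\,\log\log n}}.$$

Thus for each fixed $\gamma>0$ and all large $n$, at most $2^{n^\gamma}$ inequalities suffice.

Several of our tools are borrowed. The binary searches are those of Karchmer and Wigderson [9], whose connection with nonnegative rank is developed in [7, 8]; see also [6]. Our certificates and their duals are variants of those of Sherali and Adams [16], as used in [4]. We also use the halving algorithm [11] and Newman's sampling argument [13]. The comparison of two Tutte configurations is modeled on uncrossing in bisubmodular systems [3]. What we add is a recursive way to perform this comparison on independent copies of a pseudo-distribution, and a way to remove the resulting error.

Section 2 reduces the theorem to a statement about Tutte's condition, and section 3 introduces the certificates. Section 4 constructs an approximate certificate. Section 5 studies equality in Tutte's condition, and section 6 completes the proof.

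## 2. Motivation: Tutte's Condition as a Slack

We write $\langle S\rangle$ for the subgraph induced by $S$, and $\Gamma(S)$ for the set of nodes outside $S$ with a neighbor in $S$. Components are identified with their node sets, and $M(v)$ is the mate of $v$ in a matching $M$. A nonempty set $S$ is *critical* if $S-v$ is matchable for every $v\in S$. Critical sets are odd and connected. Logarithms are to base 2.

We use three known results.

* (Balas and Pulleyblank [2].) $P(G)$ is defined by $0\le x\le1$ and
$$x(S)-x(\Gamma(S))\le |S|-k(S).\tag{2.1}$$
Here $S$ ranges over the sets for which every component of $\langle S\rangle$ is a single node or a nonbipartite graph of odd order, and $k(S)$ is the number of components.
* (Gallai and Edmonds; see [12].) If a maximum matching of $\langle U\rangle$ misses $f$ nodes, there is $B\subseteq U$ such that $\langle U\setminus B\rangle$ has exactly $|B|+f$ odd components, all of them critical.
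* (Yannakakis [18].) Consider the matrix of slacks of the vertices of a polytope in a defining system. If it is a sum of $r$ nonnegative matrices of rank one, the extension complexity is at most $r$.

A *configuration* on $U\subseteq V$ is a pair $(B,\mathcal C)$, where $B\subseteq U$ and $\mathcal C$ is a family of critical components of $\langle U\setminus B\rangle$. Its *value* is $|B|-|\mathcal C|$.

If $\langle U\rangle$ has a perfect matching $M$, then $M$ joins each member of $\mathcal C$ to $B$, so the value is nonnegative. We call the configuration *tight* if the value is zero. In that case each $b\in B$ is matched into its own member $Q_b$ of $\mathcal C$, no other edge of $M$ leaves $Q_b$, and the nodes outside $B\cup\bigcup\mathcal C$ form a matchable set.

Let $G^+$ arise from $G$ by attaching a pendant node $v^*$ to every node $v$. For matchable $W\subseteq V$, the set $W^+=V\cup\{v^*:v\notin W\}$ is matchable in $G^+$.

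**Lemma 2.1.** *$P(G)$ is defined by $0\le x\le 1$ and the inequalities*
$$x(B)+\sum_{C\in\mathcal C}\sum_{v\in C}(1-x_v)-|\mathcal C|\ge0,\tag{2.2}$$
*one for each configuration on $V$. The slack of a matchable set $W$ in (2.2) is the value of the configuration on $W^+$ given by*
$$B\cup\{v^*:v\in\textstyle\bigcup\mathcal C\setminus W\},\qquad \mathcal C\cup\{\{v^*\}:v\in B\setminus W\}.\tag{2.3}$$

*Proof.* The second assertion follows by counting, and it shows that (2.2) is valid. Inequality (2.1) has the form (2.2), with $B=\Gamma(S)$, except that its odd components need not be critical. Apply the Gallai–Edmonds theorem to a noncritical component $C$. Add the resulting set $B'$ to $B$, and replace $C$ by the at least $|B'|+1$ critical components obtained. On the unit cube this does not increase the left side of (2.2). Hence the inequalities (2.2) imply (2.1). ∎

We shall express the value of a configuration as a nonnegative combination of functions that have short descriptions.

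## 3. Networks and Certificates

Until the proof of Theorem 1.1, we fix a graph on the nodes $1,\dots,n$, with $n$ sufficiently large. We write $\tilde O(d)$ for $d(\log n)^{O(1)}$, with absolute constants, and put $\delta=n^{-5}$.

The induction requires objects more general than configurations. A *network* is a finite collection of *cells*. A cell $X$ has a node set $S_X$ and is either *odd*, with $S_X$ critical, or *even*, with $S_X$ matchable. The sets may overlap. The cell gives each $v\in S_X$ a label $\ell_X(v)$, which is a *mark*, a *blank*, or another cell. We require:

(3.1) If $\ell_X(v)$ is a cell $Y$, then $v\in S_Y$ and $\ell_Y(v)=X$.

(3.2) If $\ell_X(v)$ is a cell $Y$ and $u\in S_X$ is adjacent to $v$, then $\ell_X(u)$ is $Y$ or a mark.

Cells that label each other are *linked*. Let $\operatorname{odd}$ denote the number of odd cells, and let the *value* $\operatorname{val}$ be the total number of marks minus $\operatorname{odd}$.

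Two operations preserve (3.1) and (3.2). To *erase* a link, replace all its labels by blanks in both cells. To *settle* an odd cell $X$ at $v$, erase the link given by $\ell_X(v)$, if any, delete $v$ from $S_X$, and declare $X$ even. Settling leaves the value unchanged if $v$ was marked, and raises it by 1 otherwise.

A network is *anchored* if every odd cell has a distinguished node, its *anchor*, whose label is a mark, an even cell, or an odd cell with more nodes.

A *tree* is an anchored network with exactly one even cell, the *root*, in which the anchor of each odd cell is labeled by a cell, its *parent*. We require that there be no other links and that the depth be at most $\lceil\log n\rceil+2$. A cell of a tree is specified by its *address*, the list of anchors on the path from the root.

A configuration $(B,\mathcal C)$ on a matchable set $U$ is a tree of the same value. The root has node set $U$ and marks $B$. Each $C\in\mathcal C$ is a child, linked to the root at all its nodes and anchored at its least node. The other labels are blank.

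A *sample* is a list $Z$ of node sets $Z_j$, $-1\le j\le\lceil\log n\rceil$. Put $q=\log^3n$. A set $S$ is *regular* for $Z$ if, for every $j$,
$$|S\cap Z_j|\le q\max\{1,|S|/2^j\},\qquad\text{and}\qquad S\cap Z_j\ne\emptyset\ \text{ if }|S|>2^{j-1}.$$

**Lemma 3.1.** *There is a list of $n^{O(1)}$ samples such that each set is irregular for at most a fraction $\delta$ of them.*

*Proof.* Put each node in $Z_j$ independently with probability $\min\{1,2^{-j}\log^2n\}$. By Chernoff's bound, a given set is irregular with probability at most $\delta/2$. Among $\lceil4n/\delta^2\rceil$ independent samples, the fraction exceeds $\delta$ with probability at most $e^{-2n}$, by Hoeffding's bound. There are only $2^n$ sets. ∎

Fix such a list, and a prime $p$ with $n^3<p<2n^3$. A *question* about a tree names an address and asks for the label of a given node there. A child is described by its anchor. For an odd cell with set $S$, a question may instead ask for:

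* the sum $\sum_{v\in S,\,v\le i}\xi^v \bmod p$, for given $i$ and $\xi$ (for $\xi=1$ this is a count);
* the $i$th node of a $u$–$v$ path in $\langle S\rangle$, the path being a fixed function of $S,u,v$;
* whether $S$ is regular for a given sample $Z$, or the $i$th node of $S\cap Z_j$.

Meaningless questions receive a special answer. A question and its answer take $\tilde O(1)$ bits.

We also use certain named nonnegative functions of sets, called *probes*, which depend only on the graph. The first is
$$\psi(S)=\delta-(\text{fraction of the samples for which $S$ is irregular}).$$
The others are introduced in Lemma 3.4.

An *atom* is either the indicator of a given answer to a question, or the value of a probe on the odd cell at a given address (zero if there is none). A *monomial* is a product of atoms. Its *length* is the number of bits needed to list them, including the names of the probes.

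Let $\mathcal D$ be a class of trees with a common root set. A function is *$d$-certified* on $\mathcal D$ if it equals there a nonnegative combination of monomials of length at most $d$. Suppose that $w$ adaptive questions divide $\mathcal D$ into parts and that a function is $d$-certified on each part. Then it is $(d+\tilde O(w))$-certified on $\mathcal D$. In particular, any sum of nonnegative functions, each determined by $\tilde O(1)$ questions, is $\tilde O(1)$-certified.

We also allow the input to be a sequence of trees. A question is then put to all of them at once. A monomial is a product of one monomial for each tree, and its length is the *largest* of their lengths.

Questions *identify* a set if they determine it explicitly, or express it as $S$ or $S-r$, where $S$ belongs to a known odd cell of the input and $r$ is a known node. A network depending on the input is *local* if its cells have names from a fixed finite list and, for each name and node, $\tilde O(1)$ questions do the following: they decide whether the cell exists, identify its set, and give its parity, its anchor (if assigned), and its label at that node.

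**Lemma 3.2.** *Let $S,S'$ be explicit sets or sets of odd cells of a local network. Each of the following takes $\tilde O(1)$ questions.*

*(a) Finding a node of $S\triangle S'$, given $\xi$ with $\sum_{v\in S}\xi^v\not\equiv\sum_{v\in S'}\xi^v \pmod p$.*

*(b) Finding a node of $S\setminus S'$, given that $|S|\ge|S'|$ and given an interval $I$ with $|S\cap I|\ne|S'\cap I|$.*

*(c) Finding a marked node of an odd cell $X$, given a node of $X$ labeled by a cell $Y$ and a node of $X$ not labeled by $Y$.*

*Proof.* For (a), use binary search on the partial sums. For (b), either $I$ or one of the two intervals flanking it contains more nodes of $S$ than of $S'$; halve that interval repeatedly. For (c), binary search along a path in $\langle S_X\rangle$ gives adjacent nodes of which exactly one is labeled $Y$. The other is marked, by (3.2). ∎

A *pseudo-distribution of length $d$* on $\mathcal D$ is a signed measure $\mu$ with $\mu(1)=1$ and $\mu(\kappa)\ge0$ for every monomial $\kappa$ of length at most $d$. We call $\mu(F)$ the *weight* of an event $F$. On events decided by sufficiently few questions, weights are nonnegative and monotone.

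**Lemma 3.3.** *If $\mu(f)\ge0$ for every pseudo-distribution $\mu$ of length $d$ on $\mathcal D$, then $f$ is $d$-certified on $\mathcal D$.*

*Proof.* Otherwise Farkas's Lemma gives a signed measure on the finite set $\mathcal D$ that is nonnegative on these monomials and negative on $f$. Add a small point mass and normalize. ∎

The next lemma allows a certificate to be used when the root set is not known explicitly.

**Lemma 3.4.** *Let $\mathcal D(U,L)$ be classes of trees with root set $U$, where $L$ is a string of at most $w$ bits, and fix a $d$-certificate of $f$ on each class. Let $T$ be a tree that depends on the input and may be undefined. Suppose that $w$ questions decide whether $T$ is defined, identify its root set $U$, and give $L$ with $T\in\mathcal D(U,L)$. Suppose that $\tilde O(1)$ further questions answer any question about $T$ and identify the set at any address of $T$. Then $f(T)$, taken as zero where $T$ is undefined, is $\tilde O(d+w)$-certified.*

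*Proof.* Write the certificates as $f=\sum_\kappa y_{\kappa,L}(U)\,\kappa$. Admit the functions $S\mapsto y_{\kappa,L}(S-r)$ as probes, with value zero where undefined. The paper uses only $O(\log n)$ families of certificates in this way, so these probes have names of $\tilde O(d+w)$ bits.

After the first $w$ questions, $y_{\kappa,L}(U)$ is a constant or an atom of the input. After $\tilde O(1)$ more questions, any given atom of $\kappa(T)$ becomes a constant or an atom of the input with the same probe. Multiplying and summing proves the lemma. ∎

## 4. An Approximate Certificate via Independent Copies

Let $H(j,\varepsilon,d)$ be the following statement:

> For every matchable $U$, the function $\operatorname{val}+\varepsilon\operatorname{odd}$ is $d$-certified on the trees with root set $U$ whose odd cells have at most $2^j$ nodes.

Let $H_0(j,\varepsilon,d)$ be the same statement restricted to $|U|\le2^j$. Without odd cells the value is a count of marks, so $H(-1,0,\tilde O(1))$ holds.

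We first pass from trees to networks.

**Lemma 4.1.** *Let $N$ be a local anchored network. Suppose that either*

*(a) $H(j,\varepsilon,d)$ holds and every odd cell with more than $2^j$ nodes has a marked anchor, or*

*(b) $H_0(j,\varepsilon,d)$ holds and every cell has at most $2^j$ nodes.*

*Then $\operatorname{val}(N)+(\varepsilon+\delta)\operatorname{odd}(N)$ is $\tilde O(d)$-certified.*

*Proof.* Fix a sample $Z$. Treat all odd cells $X$ simultaneously, according to the label of the anchor in $N$.

1. If it is a mark, settle $X$ there.
2. If it is an even cell, *attach* $X$ to that cell.
3. If it is an odd cell and $S_X$ is irregular, settle $X$ at its anchor. Call this a *loss*.
4. If it is an odd cell $Y$ and $S_X$ is regular, let $2^{i-1}<|S_X|\le2^i$, and read the labels of the at most $q$ nodes of $S_X\cap Z_i$. If all equal $Y$, attach $X$ to $Y$. Otherwise find a mark by Lemma 3.2(c), and settle $X$ there.

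Erase all links other than attachments. Sizes increase along attachments between odd cells, so we obtain a forest with even roots.

Suppose that rule 4 attaches $X$ to $Y$ and also attaches $Y$ to another cell. Then $X$ and $Y$ have different indices $i$: otherwise a node of $S_X\cap Z_i$ would be read by $Y$ and found to have label $X$. The depth is therefore at most $\lceil\log n\rceil+2$. Thus the members $T$ of the forest are trees, and the hypothesis applies to them.

The fate of any cell is decided by $\tilde O(1)$ questions. Applying Lemma 3.4 to each possible root shows that $\sum_T(\operatorname{val}(T)+\varepsilon\operatorname{odd}(T))$ is $\tilde O(d)$-certified.

Now $\sum_T\operatorname{val}(T)$ is $\operatorname{val}(N)$ plus the number of losses. Add $\varepsilon$ for each settled cell and 1 for each irregular odd cell that is not a loss. This certifies
$$\operatorname{val}(N)+\varepsilon\operatorname{odd}(N)+\#\{\text{irregular odd cells of }N\}.$$
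Average over $Z$, and add $\psi(S_X)$ for every odd cell $X$. ∎

Let $\mathcal D(U,j,L)$ consist of the trees with root set $U$ in which the odd cells with more than $2^j$ nodes are all children of the root, and have a prescribed list $L$ of anchors and sizes. The following lemma is the main step.

**Lemma 4.2.** *(a) If $H(j,\varepsilon,d)$ holds, then $\operatorname{val}+(\varepsilon+2\delta)\operatorname{odd}$ is $\tilde O(d)$-certified on every class $\mathcal D(U,j,L)$.*

*(b) If $H_0(j,\varepsilon,d)$ holds, the same is true when $L$ is empty. That is, $H(j,\varepsilon+2\delta,\tilde O(d))$ holds.*

*Proof.* We use Lemma 3.3. Let $\mu$ be a pseudo-distribution on the class. Its length $\tilde O(d)$ is chosen to cover the certificates below, whose length bounds depend neither on $\mu$ nor on the number of copies. Fix a perfect matching $M$ of $\langle U\rangle$.

*Step 1: a search for each node.* For $v\in U$, let $\rho_v$ be the weight of the event that $v$ is blank in the root. On the event that the root labels $v$ by a cell, with set $S$, we run a search that asks only for counts $|S\cap[1,i]|$.

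Let $F$ be the event that $v$ is labeled by a cell giving the answers received so far. Put
$$S^*=\{u:\mu(F\text{ and }u\in S)>\mu(F)/2\}.$$
If $|S^*|$ is even, Lemma 3.2(a) with $\xi=1$ finds a node of $S\triangle S^*$. If $|S^*|$ is odd, choose $e\in S^*$ such that $e\notin U$ or $M(e)\notin S^*$. Test $e$, and $M(e)$ if it exists, for membership in $S$. Either this finds a node of $S\triangle S^*$, or the search *succeeds* with
$$e\in S,\qquad\text{and}\qquad e\notin U\ \text{ or }\ M(e)\notin S.\tag{4.1}$$

Finding a node of $S\triangle S^*$ at least halves the weight of the current event. We repeat, and declare *failure* after $\lceil\log(1/\delta)\rceil$ rounds. Every failing outcome $F$ satisfies
$$\mu(F)\le\delta(1-\rho_v).\tag{4.2}$$

*Step 2: a network from $m$ trees.* Let $T_1,\dots,T_m$ belong to the class. The *column* of $v\in U$ is the sequence of its nonblank root labels in $T_1,\dots,T_m$, with an extra mark at each end.

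Discard the roots, and make two copies $X^+,X^-$ of every odd cell $X$. Keep the marks and blanks, and reproduce each link between odd cells among copies of the same sign. If $X$ labeled $v$ by its root, look at the entry following $X$ in the column of $v$. If that entry is a mark, $X^+$ marks $v$. If it is a cell $Y$, then $X^+$ labels $v$ by $Y^-$. Define the label in $X^-$ symmetrically from the preceding entry. Call the result $N$.

Condition (3.1) is clear, and (3.2) needs checking only for the new links. Suppose that $X^+$ labels $v$ by $Y^-$, where $X$ is in $T_k$ and $Y$ is in $T_l$. Let $u\in S_X$ be adjacent to $v$. Either $X$ marks $u$, or $X$ occurs in the column of $u$. In the latter case, the root of $T_l$ labels $u$ by $Y$ or a mark. The roots strictly between $T_k$ and $T_l$ are blank at $v$, so by (3.2) they do not label $u$ by a cell. Hence $X^+$ labels $u$ by $Y^-$ or a mark. The other sign is symmetric.

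Thus $N$ is a network. It is local, since a single question reveals a whole column.

A mark in a column has one *side* facing each neighboring entry. Call a side *free* if that entry is also a mark. Each side that is not free produces exactly one new mark of $N$. Therefore
$$2\sum_k\operatorname{val}(T_k)+2|U|-\operatorname{val}(N)=\#\{\text{free sides}\}.\tag{4.3}$$

*Step 3: anchors.* An old anchor $v$ remains admissible unless it is now labeled by an odd cell that is not larger. This can happen only to copies of children of the roots. By symmetry consider $X^+$, with label $Y^-$ at its anchor $v$, where $X$ is in $T_k$ and $Y$ is in $T_l$.

If $|S_Y|<|S_X|$, Lemma 3.2(b),(c) finds a mark of $X^+$. If the sizes are equal, run the search for $v$ on both sets. There are three cases.

* The runs receive different answers to some question. Then Lemma 3.2(b),(c) again finds a mark of $X^+$.
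* The runs have the same failing outcome. We say that $X^+$ *fails*.
* The runs have the same successful outcome, with node $e$. If $X^+$ does not label $e$ by $Y^-$, Lemma 3.2(c) finds a mark. Otherwise $e\in U$, and by (4.1) the node $a=M(e)$ lies in neither set. So $a$ is marked in the roots of $T_k$ and $T_l$. The roots between them are blank at $e$, and hence do not label $a$ by a cell. The forward side of the mark of $T_k$ at $a$ is therefore free, and we *assign* it to $X^+$.

No side is assigned twice, because $X$ is the root label of $M(a)$ in $T_k$.

If a mark was found, move the anchor to it. Erase all links between odd cells of equal size, and settle at its anchor every cell that failed or was assigned a side. The result $N'$ is local and anchored. By (4.3),
$$2\sum_k\operatorname{val}(T_k)+2|U|+\#\{\text{failures}\}-\operatorname{val}(N')\tag{4.4}$$
counts the unassigned free sides, so it is $\tilde O(1)$-certified. So is $2\sum_k\operatorname{odd}(T_k)-\operatorname{odd}(N')$, which counts the settled cells.

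In case (a), all the trees share the list $L$. A cell with more than $2^j$ nodes therefore meets a mark or a cell of equal size at its anchor. It ends up settled or with a marked anchor, so Lemma 4.1(a) applies to $N'$. In case (b), Lemma 4.1(b) applies, since the roots have been discarded.

*Step 4: counting.* The product measure $\mu^m$ is nonnegative on all these certificates. We use it to weigh the failures.

Fix $k$, a sign and a node $v$. Let $A_v$ be the event that $v$ is the anchor of a child of the root. A failure of the corresponding cell requires a failing outcome $F$ in $T_k$, then some number $i$ of blanks at $v$, and then $F$ again. By (4.2), its weight is at most
$$\sum_{F\text{ failing}}\mu(F\text{ and }A_v)\,\mu(F)\sum_{i=0}^{m}\rho_v^{\,i}\le\delta\mu(A_v).$$
The failures thus have total weight at most $2m\delta\,\mu(\operatorname{odd})$. Together with (4.4) and Lemma 4.1, this gives
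$$0\le2m\,\mu(\operatorname{val})+2|U|+2m(\varepsilon+2\delta)\,\mu(\operatorname{odd}).$$
Divide by $2m$ and let $m\to\infty$. ∎

**Lemma 4.3.** *For integers $-1\le j\le\lceil\log n\rceil$ and $t\ge1$, the statement $H(j,\varepsilon,d)$ implies $H_0(j+t,\varepsilon+4\delta,\tilde O(d+4^t))$.*

*Proof.* Consider a tree all of whose cells have at most $2^{j+t}$ nodes. Call an odd cell *big* if it has more than $2^j$ nodes. Fix a sample $Z$, and treat all big cells $X$ simultaneously.

If the set of $X$ or of its parent is irregular, settle $X$ at its anchor; this is a loss. Otherwise $S_X\cap Z_j$ is nonempty and has at most $q2^t$ nodes. If all of them are labeled by the parent, $X$ *stays*. If not, find a mark, erase the link to the parent, and settle $X$ at the mark.

A cell that stays has no child that stays, since such a child would be its label at some node of $Z_j$. Each resulting tree therefore belongs to a class $\mathcal D(U',j,L)$.

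Its root and its list $L$ can be found with $\tilde O(4^t)$ questions. Indeed, $L$ is empty if the original set of its root is irregular. Otherwise every child that stays is the label of one of at most $q2^t$ nodes of $Z_j$, and we test each candidate. Once $L$ is known, $\tilde O(1)$ questions answer any question about the new tree, because a link to a big child survives exactly when it joins the root to a cell listed in $L$.

Apply Lemmas 4.2(a) and 3.4, and sum over the trees. Average over $Z$ as in Lemma 4.1, this time using $\psi$ on both $X$ and its parent. The losses add $2\delta$ to the error. ∎

**Theorem 4.4.** *There is $D=2^{O(\sqrt{\log n\log\log n})}$ such that $\operatorname{val}(N)+n^{-4}\operatorname{odd}(N)$ is $\tilde O(D)$-certified for every local anchored network $N$.*

*Proof.* Lemmas 4.3 and 4.2(b) lead from $H(j,\varepsilon,d)$ to $H(j+t,\varepsilon+6\delta,\tilde O(d+4^t))$. Start at $j=-1$, with $t=\lceil\sqrt{\log n\log\log n}\rceil$. After $s=O((\log n)/t)$ rounds we have $2^j\ge n$, and the length is at most
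$$D=4^t(\log n)^{O(s)}=2^{O(\sqrt{\log n\log\log n})}.$$
Now apply Lemma 4.1(a). The error is $(6s+1)\delta\le n^{-4}$. ∎

## 5. Tight Configurations

From now on the input is a configuration on a fixed matchable set $U$, its value is written $\operatorname{val}$, and "certified" means $\tilde O(D)$-certified. Put $\eta=n^{-2}$. The odd cells of every network below have at most $2n$ possible names. By Theorem 4.4,
$$\operatorname{val}(N)+\eta\ \text{ is certified}\tag{5.1}$$
for each such local anchored network $N$, including the input itself.

We need one more operation. The *tenants* of an even cell are the odd cells whose anchors it labels. Let an even cell of an anchored network have set $W$ and be linked only to its tenants. Take a tight configuration $(B,\{Q_b\})$ on $W$, indexed by means of a perfect matching $M_W$. Some blank nodes $b\in B$ may be given a *proxy*, which is a marked node of $Q_b$. To *refine* the cell, proceed as follows.

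1. Replace it by odd cells $Q_b$, $b\in B$, and an even cell $K$ on the rest of $W\setminus B$. These inherit its labels. Where a tenant labeled $v$ by the old cell, it now marks $v$ if $v\in B$, and otherwise labels $v$ by the new cell containing $v$.
2. For each $b$ that was marked or blank, settle $Q_b$ at its proxy if it has one, and at $M_W(b)$ otherwise. If this erases the link carrying a tenant's anchor, settle that tenant at its anchor.

**Lemma 5.1.** *Refinement yields a network that can be anchored, each new anchor being found by Lemma 3.2. It lowers the value by $\sum_{b\in B}g_b$, where every $g_b\ge0$. Moreover, $g_b\ge1$ if $b$ has a proxy, or if $b$ was marked and no tenant is settled on its account.*

*Proof.* No edge joins two different new cells, so (3.2) is preserved. Step 1 lowers the value by 2, 1 or 0 for each $b$, according as $b$ was marked, blank, or labeled by a tenant. In step 2, settling $Q_b$ adds at most 1, and adds nothing at a proxy. A tenant is settled only if it was the label of $M_W(b)$, and then (3.2) shows that $b$ was not blank. This proves the claims on the value.

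If $Q_b$ remains odd, then $b$ was labeled by a tenant $X$, so $M_W(b)$ is marked or labeled $X$. This node serves as the anchor, unless its label is $X$ with $X$ odd and $|S_X|\le|Q_b|$. In that case $b\in S_X\setminus Q_b$, and Lemma 3.2(b),(c) finds a mark of $Q_b$.

Finally, suppose that the anchor of a tenant $X$ is now labeled by an odd $Q_b$ with $|Q_b|\le|S_X|$. If $M_W(b)$ was labeled $X$, then so was $b$, which is now a mark of $X$. Otherwise $M_W(b)$ either lies in $S_X$ with a label other than $Q_b$, or lies in $Q_b\setminus S_X$. In both cases Lemma 3.2 finds a mark of $X$. ∎

Fix a perfect matching $M$ of $\langle U\rangle$. For each $a\in U$, the Gallai–Edmonds theorem applied to $U-a$ gives a tight configuration on $U$ with $a\in B$. Fix one, and let $P_a$ be its component containing $M(a)$. The sets $P_a$ are distinct, since the only edge of $M$ leaving $P_a$ ends at $a$.

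Because $p>n^3$, some $\xi$ gives these sets distinct sums $\sum_{v\in P_a}\xi^v\bmod p$. The *signature* of a set consists of this sum and its least node. Let $s_a$ be the signature of $P_a$. The *type* of a node in the input is "marked", "blank", or the signature of the component containing it.

Call a pair $(a,v)$ of nodes of $U$ a *defect* if $a$ is marked and one of the following holds:

* $v\in P_a$ and $v$ does not have type $s_a$;
* $v\notin P_a$ and $v$ has type $s_a$;
* $v\in\Gamma(P_a)$ and $v$ is not marked.

**Lemma 5.2.** *On the inputs for which $(a,v)$ is a defect, $\operatorname{val}-1+\eta$ is certified.*

*Proof.* We claim that $\tilde O(1)$ questions find either

(i) a marked or blank node $w\in P_a$, or

(ii) a node $u\in\Gamma(P_a)$ in the same input component as $M(a)$.

If $M(a)$ is in no input component, (i) holds. Otherwise let $C$ be its component. We first find a node of $C\triangle P_a$. If the signatures differ, compare the least nodes or use Lemma 3.2(a). If they agree, then $v$ is such a node for the first two kinds of defect. For the third kind, either $v$ or any given neighbor of $v$ in $P_a$ is such a node.

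A node of $P_a\setminus C$ leads to (i), by binary search on a path from $M(a)$ in $\langle P_a\rangle$. A node of $C\setminus P_a$ leads to (ii), by binary search in $\langle C\rangle$. This proves the claim.

In case (i), delete $a$ and $w$ from the root. Its set remains matchable, since $P_a-w$ and $U\setminus(P_a\cup\{a\})$ are matchable. The value drops by at least 1.

In case (ii), move the anchor of $C$ to $u$, and refine the root along the configuration defining $P_a$. Then $u$ becomes a mark of $C$, so $C$ is not settled and $g_a\ge1$.

In both cases the drop in value, minus 1, is a sum of nonnegative terms, each determined by $\tilde O(1)$ questions. Apply (5.1) to the new network. ∎

Certified functions are nonnegative, so a tight input has no defects. In particular,

(5.2) every component of a tight configuration on $U$ is one of the sets $P_a$.

**Lemma 5.3.** *Let $F$ be the class of inputs in which certain nodes have prescribed types. If $F$ contains no tight configuration, then $\operatorname{val}-\eta$ is certified on $F$.*

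*Proof.* Otherwise Lemma 3.3 gives a pseudo-distribution $\mu$ on $F$ with $\mu(\operatorname{val})<\eta$. Let $I$ be the indicator of a given defect. Both $I\cdot(\operatorname{val}-1+\eta)$ and $(1-I)(\operatorname{val}+\eta)$ are certified, so
$$\mu(I)\le\mu(\operatorname{val})+\eta\le2\eta.\tag{5.3}$$

Call an input component *unexplained* if its signature is not $s_a$ for any marked $a$. The number of unexplained components is
$$-\operatorname{val}+\#\{a:\ a\text{ is marked and no component has signature }s_a\}.$$
Each $a$ counted here gives the defect $(a,M(a))$. By (5.1) and (5.3), the unexplained components have total weight at most $3n\eta$. Consequently every signature prescribed by $F$ equals $s_a$ for a node $a$ that is marked with weight at least $1-3n\eta$.

Let $B$ be the smallest set that contains these nodes $a$, contains the nodes prescribed as marked, and contains $U\cap\Gamma(P_a)$ whenever it contains $a$. It is formed in at most $n$ steps. By (5.3), every node of $B$ is marked with weight at least $1-5n\eta$.

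Using (5.3) again, for $a\in B$ the event "$v$ has type $s_a$" has weight at least $1-7n\eta$ if $v\in P_a$, and at most $7n\eta$ otherwise. Here $7n\eta<1/2$. It follows that the sets $P_a$, $a\in B$, avoid $B$ and avoid the nodes prescribed as blank. It also follows that $P_a$ contains every node whose prescribed type is $s_a$.

These sets are therefore distinct components of $\langle U\setminus B\rangle$, and $(B,\{P_a:a\in B\})$ is a tight configuration in $F$. This is a contradiction. ∎

## 6. An Exact Formulation

The error in Theorem 4.4 is proportional to the number of odd cells. We now arrange for this number to vanish on tight inputs.

**Lemma 6.1.** *There is a local anchored network $N$, with at most $2n$ names for odd cells, such that*

*(a) $\operatorname{val}-\operatorname{val}(N)$ is certified;*

*(b) whether a given name is that of an odd cell is decided by adaptively reading $\tilde O(1)$ types;*

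*(c) if the input is tight, $N$ has no odd cells.*

*Proof.* The *guess* for an input component is the set $P_a$ with the same signature, if there is one. Starting with the root, we process an even cell with set $W$ and perfect matching $M_W$ as follows. All choices are fixed functions of the sets involved.

1. Erase its links to cells that are not its tenants.

2. Choose $O(\log n)$ nodes meeting every $P_a\subseteq W$ with $|P_a|>|W|/2$. A greedy choice works, since some node lies in more than half of any nonempty family of such sets. Consider each tenant $X$ that is the label of a chosen node and whose guess $P$ is such a set. Choose $e\in P$ with $M_W(e)\notin P$, and test whether $e$ is labeled $X$ and $M_W(e)$ is marked. For the first $X$ that passes, if any, settle $X$ at its anchor and delete $e$ and $M_W(e)$ from $W$. Let $W'$ be the remaining set.

3. Choose a tight configuration $(B,\{Q_b\})$ on $W'$ with all $|Q_b|\le|W|/2$, and with $|B|$ as large as possible. (The empty configuration qualifies.) For each tenant $X$ whose guess $P$ lies in $W'$ and meets $B$, choose $b\in P\cap B$ and $u\in Q_b\cap\Gamma(P)$. If $b$ is labeled $X$ and $u$ is marked, settle $X$ at its anchor. This makes $b$ blank; give it the proxy $u$.

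4. Refine along $(B,\{Q_b\})$, and process in the same way every nonempty cell obtained by settling a $Q_b$.

The choice in step 3 is possible. Take $b_0\in P\cap B$. A perfect matching of $\langle P-b_0\rangle$ joins the sets $Q_b$ contained in $P$ to distinct nodes of $(P\cap B)-b_0$. So some $b\in P\cap B$ has $Q_b\not\subseteq P$. As $Q_b\cup\{b\}$ is connected, $Q_b$ meets $\Gamma(P)$.

The sizes halve, so there are at most $\log n$ stages. The final odd cells are input components or pairwise disjoint sets $Q_b$. Naming each kind by least nodes uses at most $2n$ names.

To verify locality, follow the chain of processed sets containing a given node, and suppose it is known as far as $W$. Only input components can be tenants. Such a component is a tenant at $W$ exactly when its original anchor lies in $W$ and it was not settled at an earlier member of the chain. For each earlier member, this is checked by reading $O(1)$ types. After step 1, a node of $W$ is marked if it was marked in the input, is labeled by its input component if that is a tenant, and is blank otherwise.

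Hence $\tilde O(1)$ types determine the next set in the chain. They likewise determine the final status of any cell and any of its labels. Other questions are needed only to find new anchors. This proves locality and (b).

Steps 1 and 2 preserve the value. Each increase in step 3 is offset by the term $g_b\ge1$ that comes from its proxy. Thus $\operatorname{val}-\operatorname{val}(N)$ is a sum of nonnegative terms, each determined by $\tilde O(1)$ questions. This proves (a).

Now let the input be tight. By (5.2), all guesses are correct. We show inductively that the marks and tenants of each processed cell form a tight configuration on its set.

Step 2 removes the tenant with more than $|W|/2$ nodes, if there is one, together with one mark. Step 3 settles every tenant meeting $B$, so step 4 settles every $Q_b$. The surviving tenants and the marks form configurations on $K$ and on the settled sets $Q_b$. These sets are matchable, so the values are nonnegative. Their sum is at most zero, so all are tight.

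The configuration on $K$ can be adjoined to $(B,\{Q_b\})$, and its components have at most $|W|/2$ nodes. By the maximality of $B$, it is empty. Every surviving tenant therefore passes to the next stage, and none remains at the end. This proves (c). ∎

**Theorem 6.2.** *For every matchable set $U$, the value is $\tilde O(D)$-certified on the configurations on $U$.*

*Proof.* Take $N$ from Lemma 6.1, and write $R=\operatorname{odd}(N)=I_1+\dots+I_{2n}$, with one indicator for each name. By Theorem 4.4 and Lemma 6.1(a), $\operatorname{val}+n^{-4}R$ is certified.

By Lemma 6.1(b),(c), the event $I_i=1$ is a disjoint union of classes, each prescribing $\tilde O(1)$ types and containing no tight input. Lemma 5.3 shows that $I_i\cdot(\operatorname{val}-\eta)$ is certified. So is
$$I_i(\operatorname{val}-\eta)+(1-I_i)(\operatorname{val}+n^{-4}R)+n^{-4}I_iR=\operatorname{val}+n^{-4}R-\eta I_i.$$
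Averaging over $i$ certifies $\operatorname{val}-(\eta/(2n)-n^{-4})R$. Since $\eta/(2n)\ge n^{-4}$, adding a nonnegative multiple of $R$ certifies $\operatorname{val}$. ∎

*Proof of Theorem 1.1.* Graphs of bounded order are covered by the choice of $c$. Otherwise apply Theorem 6.2 to $G^+$, and let $d=\tilde O(D)$ be the resulting length. By Lemma 2.1, the slack of a matchable set $W$ in (2.2) is
$$\sum_\kappa y_\kappa(W^+)\,\kappa,\qquad y_\kappa(W^+)\ge0,$$
where the monomials are evaluated on the configuration (2.3). The probes depend only on $G^+$, so a single list of at most $2^{d+1}$ monomials serves for all $W$.

A monomial mentions at most $d$ nodes in its addresses and label questions. Once we know which of these lie in $W^+$, its value on (2.3) depends only on $(B,\mathcal C)$. Each term of the sum is therefore a sum of at most $2^d$ nonnegative matrices of rank one. The bounds $0\le x\le1$ contribute $2|V|$ more. Yannakakis's theorem gives
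$$\operatorname{xc}P(G)\le2^{2d+1}+2|V|,$$
which is the asserted bound. ∎

We close with three remarks.

First, the formulation is exact and serves all objective functions at once. Its coefficients come from repeated use of Farkas's Lemma, and we make no claim about the time needed to compute them. For bipartite graphs, the explicit formulation of [1] remains much smaller.

Second, the theorem limits the ability of node variables to simulate edge variables. Suppose that the perfect matching polytope of $K_m$, with $m$ even, is an affine image of a face of $P(G)$. Then $\operatorname{xc}P(G)\ge2^{\Omega(m)}$ by [15], so Theorem 1.1 forces $G$ to have $m^{\Omega(\log m/\log\log m)}$ nodes.

Finally, our bound is not polynomial. Each round of section 4 multiplies the length of the certificates by a power of $\log n$, and the choice of $t$ balances this loss against the cost of the lists $L$. We leave open whether $\operatorname{xc}P(G)$ is always polynomial, or even quasi-polynomial.
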